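\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\Co}{\mathcal C}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\lev}{lev}

\title{First-Order Rewriting for Guarded Fragments\\ via Bounded Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resolution procedures for the guarded fragments compile a theory and a Boolean query into a clause set that is independent of the data. In general this set cannot simply be evaluated on a database, and further reasoning is needed. We give a procedure that also outputs a first-order sentence and a nonrecursive Datalog program for direct evaluation. Both are always sound, and both are complete whenever the theory and the query have any first-order rewriting over finite databases. The theory and the Boolean query may come from the clique-guarded negation fragment, with equality, constants and unbounded arities, so the guarded and loosely guarded fragments are included. The procedure runs in deterministic doubly exponential time, which is optimal. Deciding whether a first-order rewriting exists is \textsc{2NExpTime}-complete.

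The main step is a bound on the depth of derivations. If a rewriting exists, then every entailment is found by doubly exponentially many rounds of Horn inference, even when the theory uses disjunction.
\end{abstract}

\section{Introduction}
A database system can answer a query under a background theory once the theory has been compiled into the query. Given a theory $\Sigma$ and a Boolean query $q$, one therefore looks for a \emph{first-order rewriting}: a sentence that is true in a database $D$ exactly when $\Sigma\cup D\models q$. We study this task for the guarded fragment (GF), the loosely guarded fragment (LGF) and the clique-guarded negation fragment (CGNF). The last of these covers the sentences of the other two and unions of Boolean conjunctive queries (BCQs). Query answering is \textsc{2ExpTime}-complete in all three \cite{BGO,BCS}.

Zheng and Schmidt \cite{ZS20} gave a resolution procedure \textbf{Q-AR} for answering and rewriting BCQs over GF and LGF. It was later extended to the clique-guarded fragment \cite{ZS23} and to CGNF \cite{Zheng}. These procedures saturate $\Sigma\cup\{\neg q\}$ and translate the result back into a formula. As is explained in \cite{ZS23}, what remains is an entailment problem and not an evaluation problem. Sometimes this is unavoidable, since a first-order rewriting need not exist. The most one can ask of a procedure is that it finds a rewriting whenever there is one. We show that this is possible within the complexity of query answering itself.

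The difficulty is that rewritability is a semantic promise. It says that the minimal databases entailing $q$ have bounded size, but says nothing about their shape or about the bound. With disjunction, entailment can depend on case distinctions across the whole database, as it does for graph colouring. We handle this in two steps. A Ramsey argument shows that, under the promise, it suffices to consider minimal databases of linear treewidth. Their tree decompositions are then shown to be shallow, by interpolating between two countermodels along a long branch. The resulting bound has the form $N^{O(w)}$, where $N$ is the number of types of $w$-tuples. An argument that tracked sets of types would cost one more exponential.

\subsection*{Contributions}
For theories and Boolean queries in CGNF we prove the following.
\begin{itemize}
\item A procedure \textbf{B-AR} computes, in doubly exponential time, a clause set that decides query answering, a first-order sentence and a nonrecursive Datalog program. The last two are rewritings whenever a first-order rewriting exists. Doubly exponential time is necessary (Theorem~\ref{thm:main}).
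\item If a first-order rewriting exists, every entailment has a witness with a tree decomposition of linear width and doubly exponential height (Theorems~\ref{thm:width} and~\ref{thm:depth}).
\item The existence of a first-order rewriting is \textsc{2NExpTime}-complete (Theorem~\ref{thm:decide}). \textbf{B-AR} does not need to decide it.
\end{itemize}
To our knowledge these upper bounds are new already for GF with BCQs.

\subsection*{Related Work}
For frontier-guarded existential rules, which have no disjunction, first-order rewritability is \textsc{2ExpTime}-complete \cite{BBLP}. Feier, Kuusisto and Lutz \cite{FKL} decide rewritability and describe the shape of rewritings for monadic disjunctive Datalog and expressive description logics.

The closest work is that of Barsukov, Pinsker and Rydval \cite{BPR}. They show that first-order rewritability of guarded monotone SNP is \textsc{2NExpTime}-complete. Queries over equality-free GF translate into complements of such sentences \cite{BCLW}, but, as noted in \cite{BPR}, the translation is not efficient. Section~\ref{sec:tol} follows their method of canonical tolerant operations and absorption \cite{BB}. Our addition there is a set of types for CGNF that is only doubly exponential. This method does not by itself give a short rewriting. It bounds the number of facts in a minimal database by the arity of an absorbing operation, and the general bound on that arity is doubly exponential in the number of types.

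Tolerant operations, and the shortening of paths between projections, come from the work of Larose, Loten and Tardif on finite constraint satisfaction \cite{LLT}. Lemma~\ref{lem:short} adapts their dismantling idea to types. Finite structures of types appear in \cite{BM}, canonisation in \cite{BPT}, and the Ramsey theory of classes expanded by pieces in \cite{HN}. The connection between local consistency and treewidth is classical \cite{DKV}. Dorochko and Wrona \cite{DW} prove a dichotomy between first-order definability and logspace-hardness for a related class of infinite-domain constraint problems.

\section{Preliminaries}\label{sec:pre}
Formulas may contain equality and constants but no other function symbols. Distinct constants may denote the same element. A \emph{fact} is a ground relational atom. An \emph{ontology-mediated query} (OMQ) is a triple $Q=(S,\Sigma,q)$, where $S$ is a finite set of predicate symbols, $\Sigma$ is a finite set of sentences and $q$ is a sentence. Its size $n$ counts arities in unary. A \emph{database} is a finite set of facts over $S$.

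Let $C$ be a finite set of constants containing those of $Q$. Unless stated otherwise it contains no others. Structures interpret the constants in $C$, and the elements they denote are \emph{named}. The constants of a database $D$ outside $C$ are its \emph{individuals}, and form the set $\ind(D)$. A \emph{homomorphism} from $D$ to a structure $M$ is a map $\ind(D)\to M$ that makes every fact of $D$ true. We also regard $D$ as a structure with domain $C\cup\ind(D)$, adding a dummy element if this set is empty. Variables of Datalog rules range over this domain.

A database $D$ is \emph{inconsistent} if $\Sigma\cup D\models q$. Thus $D$ is \emph{consistent} iff it has a homomorphism to a model of $\Sigma\cup\{\neg q\}$, and inconsistency is preserved by homomorphisms between databases. An inconsistent database is \emph{critical} if all its proper subsets are consistent. We call $Q$ \emph{bounded} if there is a bound on the number of facts in its critical databases. These notions do not depend on $C$. A \emph{rewriting} of $Q$ is a sentence or program that accepts exactly the inconsistent databases.

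A \emph{$w$-decomposition} of $D$ is a finite tree with a bag $B_y\subseteq\ind(D)$ of size at most $w$ at each node $y$. The individuals of each fact must lie in a common bag, and the nodes containing a given individual must be connected. The decomposition is \emph{normal} if the tree is rooted, every inner node has two children, and the leaves correspond bijectively to the facts, with each leaf containing the individuals of its fact. Any $w$-decomposition of a nonempty database can be made normal: add a leaf for each fact, delete subtrees without such leaves, split nodes with more than two children, and suppress nodes with one child.

\section{From logic fragments to types}\label{sec:types}
\begin{definition}[Clique-Guarded Negation Fragment]
CGNF is built from $\top$ and atoms, including equalities, by $\land$, $\lor$, $\exists$ and negations $\Gamma\land\neg\varphi$. Here $\Gamma$ is an existentially quantified, possibly empty, conjunction of atoms. Every free variable of $\varphi$ is free in $\Gamma$, and any two of them occur together in an atom of $\Gamma$.
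\end{definition}
A sentence of GF or LGF is translated into CGNF in polynomial time. Write $\forall$ as $\neg\exists\neg$, and guard each negation by the guards of the enclosing quantifiers, with the unneeded variables quantified. From now on $\Sigma$ and $q$ are in CGNF.

\subsection*{Rules and pieces}
A \emph{rule} is a universally closed implication $\beta\to\gamma_1\lor\dots\lor\gamma_m$ with $m\ge0$. The body $\beta$ is a conjunction of atoms, and each $\gamma_i$ is an existentially quantified conjunction of atoms. The free variables of the $\gamma_i$ form the \emph{frontier}. They must occur in $\beta$, and any two of them must occur together in an atom of $\beta$. A finite rule set $\Pi$ has \emph{width} $v\ge2$ if every body and every disjunct has at most $v$ variables, and all predicates of $\Pi$ and $S$ have arity at most $v$. Formula renaming turns $\Sigma\cup\{\neg q\}$ into a rule set $\Pi$ of exponential size and width $O(n)$ (Lemma~\ref{lem:nf}).

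A \emph{piece} of $\Pi$ is either an atom over variables and $C$, or a formula obtained as follows. Take some of the atoms of one body or one disjunct, existentially quantify some of their variables, and substitute variables or constants of $C$ for the others. A piece has at most $v$ variables. Pieces play the role of the subclauses that the separation rule of \cite{ZS20} cuts off a query clause.

\subsection*{Types}
An \emph{ordered model} is a model of $\Pi$ with a linear order on its unnamed elements. Unless stated otherwise, $w=v+1$. We write $[w]=\{1,\dots,w\}$ and $\bar x=(x_1,\dots,x_w)$.

\begin{definition}
Let $M$ be an ordered model and $\bar a\in M^w$. The \emph{type} $\tp(\bar a)$ consists of the pieces with free variables in $\bar x$ that are true of $\bar a$, together with the formulas $x_i<x_j$ for which $a_i<a_j$. The set of all types is $\T=\T(\Pi,C,w)$. The closed pieces of a type form its \emph{ground type}, and $\T_\tau$ is the set of types with ground type $\tau$.
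\end{definition}

For $\sigma:[w]\to[w]$ put $\bar a\sigma=(a_{\sigma(1)},\dots,a_{\sigma(w)})$. The type of $\bar a\sigma$ is determined by $t=\tp(\bar a)$, and is denoted $t\sigma$. A map is \emph{equivariant} if it commutes with every $\sigma$, where $\sigma$ acts on products componentwise. For $J\subseteq[w]$ we write $t\equiv_J t'$ if $t$ and $t'$ agree on all formulas with free variables in $\{x_l:l\in J\}$. A \emph{data atom} is an atom with predicate in $S$ and arguments from $\bar x$ and $C$.

\begin{theorem}\label{thm:types}
$\T$ can be computed in time $2^{2^{\mathrm{poly}(n+|C|)}}$.
\end{theorem}

\section{Types decide query answering}\label{sec:answer}
Let $X\supseteq\ind(D)$ be finite and nonempty. A \emph{labelling} of $D$ on $X$ is an equivariant map $\lambda:X^w\to\T$ such that $\alpha(\bar a)\in D$ implies $\alpha\in\lambda(\bar a)$, for all data atoms $\alpha$. Labellings are described by the following clause set $\mathcal N$, which has no function symbols and no equality:
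\[
\begin{array}{ll}
\bigvee_{t\in\T}P_t(\bar x), &\qquad \neg P_t(\bar x)\lor\neg P_{t'}(\bar x)\quad(t\ne t'),\\[1mm]
\neg P_t(\bar x)\lor P_{t\sigma}(\bar x\sigma), &\qquad \neg\alpha\lor\neg P_t(\bar x)\quad(\alpha\text{ a data atom},\ \alpha\notin t).
\end{array}
\]

\begin{theorem}\label{thm:label}
For every database $D$ and every such $X$, the following are equivalent: $D$ is consistent; $D$ has a labelling on $X$; $\mathcal N\cup D$ is satisfiable.
\end{theorem}

Hence ground resolution on $\mathcal N\cup D$ decides query answering. Trying all maps $X^w\to\T$ does so in time doubly exponential in the size of $Q$ and $D$. The first clause of $\mathcal N$ is the only one that is not Horn. The next two sections show that case distinctions on it can be kept local when $Q$ has a first-order rewriting.

\section{Tolerant operations decide rewritability}\label{sec:tol}
\begin{definition}
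An equivariant map $f:\T^k\to\T$ with $k\ge2$ is \emph{tolerant} if every data atom that belongs to at least $k-1$ of $t_1,\dots,t_k$ belongs to $f(t_1,\dots,t_k)$.
\end{definition}

A tolerant operation merges $k$ labellings, each of which misses a different fact, into one that misses none. It therefore bounds the critical databases. The converse uses the order on types and a Ramsey theorem.

\begin{theorem}\label{thm:tol}
$Q$ has a first-order rewriting iff $Q$ is bounded. For every choice of $C$, this holds iff $\T(\Pi,C,w)$ has a tolerant operation.
\end{theorem}

\begin{theorem}\label{thm:decide}
Deciding whether an OMQ in CGNF has a first-order rewriting is \textsc{2NExpTime}-complete. Hardness holds for GF without equality and constants, with unions of BCQs as queries.
\end{theorem}

\begin{example}\label{ex}
Let $S=\{E\}$, let $\Sigma$ be $\forall xy\,(Exy\to Ay\lor By)$, and let $q=\exists xy\,(Exy\land Ay)\lor\exists xy\,(Exy\land Bx)$. A case distinction on $y$ shows that $\exists xyz\,(Exy\land Eyz)$ is a rewriting.

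Now let $S=\{A,B,T\}$, let $\Sigma$ be $\forall zxy\,(Tzxy\to(Azx\to Azy))$, and let $q=\exists zx\,(Azx\land Bzx)$. Each database
\[
\{A(c,a_0),\ T(c,a_0,a_1),\ \dots,\ T(c,a_{m-1},a_m),\ B(c,a_m)\}
\]
is critical, so there is no first-order rewriting. All these databases have diameter at most two.
\end{example}

\section{Handling critical databases}\label{sec:critical}
\subsection*{Bounding the width}
If $Q$ is bounded, then forbidding its critical databases gives a second rule set, which has no disjunction. Its types can be mapped to those of $\Pi$. Applying this map to an unravelling of a database gives the following.

\begin{theorem}\label{thm:width}
Let $Q$ be bounded. For every inconsistent $D$ there is a critical database that has a $w$-decomposition and a homomorphism to $D$.
\end{theorem}

\subsection*{Bounding the height}
Let $C^+$ extend $C$ by $w$ new constants, and put
\begin{equation}\label{eq:d}
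N=|\T(\Pi,C^+,w)|,\qquad d=(w+1)!\,(4N^3)^{w+1}.
\end{equation}
By Theorem~\ref{thm:types}, $d$ is at most doubly exponential in $n$.

\begin{theorem}\label{thm:depth}
Let $Q$ be bounded. Every normal $w$-decomposition of a critical database has height at most $d$. In particular, such a database has at most $2^d$ facts.
\end{theorem}

The proof takes two facts that hang off a long branch, far from each other. Deleting either one leaves a database with a labelling. We pass gradually from one labelling to the other along the branch, and so satisfy both facts.

There are two obstacles. First, an individual such as $c$ in Example~\ref{ex} may occur all along the branch, so its label cannot be changed gradually. We turn such individuals into constants, which is the purpose of $C^+$. Second, a tolerant operation of arity $k$ gives a passage with $k$ steps, and $k$ can be very large. We shorten the passage to $2N^2$ steps, regardless of $k$.

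\section{Querying GF, LGF and CGNF}\label{sec:main}
Let $\mathcal H$ be the following nonrecursive Datalog program. The atom $E^j_t(\bar a)$ says that $j$ rounds of inference exclude the type $t$ at $\bar a$.
\begin{align*}
E^0_t(\bar x)&\leftarrow\alpha &&(\alpha\text{ a data atom},\ \alpha\notin t),\\
E^{j+1}_t(\bar x)&\leftarrow\bigwedge_{t'\equiv_J t}E^j_{t'}(\bar y) &&(0\le j<d,\ J\subseteq[w]),\\
\mathit{goal}&\leftarrow\bigwedge_{t\in\T}E^d_t(\bar x).
\end{align*}
In the second rule, $y_l$ is $x_l$ for $l\in J$ and is a fresh variable otherwise. The procedure \textbf{B-AR} has four steps.
\begin{enumerate}
\item Transform $\Sigma\cup\{\neg q\}$ into the rule set $\Pi$.
\item Compute $\T$ and the number $d$ of \eqref{eq:d}.
\item Form $\mathcal N$ and $\mathcal H$.
\item Translate $\mathcal H$ into a first-order sentence $\Phi$ (Lemma~\ref{lem:fo}), and return $\mathcal N$, $\mathcal H$ and $\Phi$.
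\end{enumerate}

\begin{theorem}\label{thm:main}
Let $Q=(S,\Sigma,q)$ have size $n$, where $\Sigma$ and $q$ are in CGNF, possibly with equality and constants. Then \textbf{B-AR} runs in deterministic time $2^{2^{\mathrm{poly}(n)}}$, and the following hold.
\begin{enumerate}
\item For every database $D$, $\Sigma\cup D\models q$ iff $\mathcal N\cup D$ is unsatisfiable.
\item $\mathcal H$ and $\Phi$ accept the same databases, and $\Sigma\cup D\models q$ for each accepted $D$.
\item If $Q$ has a first-order rewriting, then $\mathcal H$ and $\Phi$ are rewritings of $Q$.
\end{enumerate}
Moreover, no algorithm running in time $2^{2^{n^{o(1)}}}$ returns a first-order rewriting whenever one exists, even for theories in GF.
\end{theorem}

\section{Discussion and open problems}
For Boolean queries in CGNF, one fixed construction yields a first-order rewriting whenever there is one. When there is none, it still gives a sound approximation. The bounds concern the worst case. \textbf{B-AR} generates all types, and we make no claim about its practical performance.

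Two questions remain. i) Can a goal-directed calculus such as \textbf{Q-AR} generate only the rules of $\mathcal H$ that are needed, while keeping the guarantee of Theorem~\ref{thm:main}? ii) Does the height bound extend to queries with regular path atoms? Our proof uses that a match of a piece involves boundedly many elements.

\appendix
\bigskip\noindent The appendices contain the proofs, in the order of the sections.

\section{Section \ref{sec:types}: From logic fragments to types}
\begin{lemma}\label{lem:nf}
In exponential time one can compute a rule set $\Pi$ of width $O(n)$ whose models, with the new predicates forgotten, are exactly the models of $\Sigma\cup\{\neg q\}$.
\end{lemma}
\begin{proof}
Let $\psi=\bigwedge\Sigma\land\neg q$, with bound variables renamed apart. For each subformula $\nu=\Gamma\land\neg\varphi(\bar y)$ introduce a predicate $\mathit{def}_\nu$. Let $\varphi^*$ result from $\varphi$ by replacing each outermost negation by its $\mathit{def}$-atom. Take the implications
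\[
\top\to\psi^*,\qquad \Gamma\to\mathit{def}_\nu(\bar y)\lor\varphi^*,\qquad \mathit{def}_\nu(\bar y)\land\varphi^*\to\bot .
\]
In their models, $\Gamma\land\mathit{def}_\nu$ is equivalent to $\Gamma\land\neg\varphi^*$. By induction each $\varphi^*$ is equivalent to $\varphi$, so $\psi$ holds. Conversely, a model of $\psi$ satisfies the implications when $\mathit{def}_\nu$ is interpreted as $\neg\varphi$.

Each starred formula is existential positive. It is therefore a disjunction of at most exponentially many existentially quantified conjunctions, each with $O(n)$ atoms and variables. Distributing gives rules. Only the middle implication has a nonempty frontier, and $\Gamma$ guards it.
\end{proof}

Two maps from a set $B$ into structures \emph{agree} if they make the same pieces true, with parameters from $B$. This includes the closed pieces, also when $B=\emptyset$. Equalities are pieces. So after renaming elements, we may assume that agreeing maps coincide and that the two structures intersect exactly in their image and the named elements.

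\begin{lemma}[Amalgamation]\label{lem:am}
Let $M_1,M_2$ interpret the constants identically and agree on $A=M_1\cap M_2$. Let $M$ be their union. Every piece with parameters in $M_i$ has the same truth value in $M$ as in $M_i$. If $M_1$ and $M_2$ are models of $\Pi$, then so is $M$.
\end{lemma}
\begin{proof}
A piece true in $M_i$ is true in $M$. Conversely, take a match in $M$ of a piece with parameters in $M_1$. Let $V$ be the set of variables sent outside $M_1$. The atoms that contain a variable of $V$ hold in $M_2$, and their other variables are sent into $A$. Quantifying $V$ in their conjunction gives a piece with parameters in $A$. It is true in $M_2$, and hence in $M_1$. The remaining atoms already hold in $M_1$, because the structures agree on $A$. So the whole piece holds in $M_1$. The case of $M_2$ is symmetric.

Now take a match in $M$ of the body of a rule. Any two distinct values of frontier variables occur in a common fact, so all these values lie in one $M_i$. The body, with its other variables quantified, is a piece. It therefore holds in $M_i$. Then some disjunct holds in $M_i$, and hence in $M$.
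\end{proof}

Two linear orders that coincide on their common elements have a common linear extension. So ordered models can be amalgamated with all types preserved.

\begin{lemma}\label{lem:tree}
Suppose each node $y$ of a decomposition of $D$ has a map $h_y$ from $B_y$ into a model of $\Pi$. Suppose the maps of adjacent nodes agree on the intersection of the bags, and each fact of $D$ is true under some $h_y$. Then $D$ is consistent.
\end{lemma}
\begin{proof}
Add the nodes one at a time, keeping the added part connected. A new bag meets the earlier bags only within the bag of its neighbour. Apply Lemma~\ref{lem:am} at each step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
The order on a model is arbitrary, so we compute the types without it and then add all linear orders of the unnamed entries. Let $\mathcal P$ be the set of pieces with free variables in $\bar x$. It has exponential size. Start with all $t\subseteq\mathcal P$ such that:
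\begin{enumerate}
\item[(a)] $t$ contains every member of $\mathcal P$ that it logically implies;
\item[(b)] for every rule and every substitution of variables from $\bar x$ and constants for its frontier, if $t$ contains the body with its other variables quantified, then $t$ contains a disjunct.
\end{enumerate}
Condition (a) is tested in the canonical structure $A_t$ of $t$. This structure has elements for $\bar x$, for $C$ and for fresh witnesses of each piece, factored by the equalities, and it has exponential size. Then repeatedly delete the sets that violate:
\begin{enumerate}
\item[(c)] for every $\exists\bar y\,\psi\in t$ with free variables $\{x_l:l\in J\}$, some remaining $t'\equiv_J t$ contains all atoms of $\psi$, under some substitution of variables from $\bar x$ for $\bar y$.
\end{enumerate}
This takes doubly exponential time. Sets realised in a model are never deleted, because $|J|+|\bar y|\le w$.

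Conversely, let $t$ survive. Build a tree of surviving sets $t_y$ with root $t$, in which each node has one child for each requirement (c). By (a), the distinguished tuple $\bar a_y$ of $A_{t_y}$ satisfies exactly the pieces in $t_y$. Amalgamate copies of these structures one by one, joining a child to its parent along the positions $J$. By Lemma~\ref{lem:am}, and since matches are finite, $\bar a_y$ still satisfies exactly $t_y$ in the union.

Let $M$ keep only the named elements, the entries of the tuples $\bar a_y$, and the atoms listed in the sets $t_y$. Then $\bar a_y$ satisfies no piece outside $t_y$ in $M$, and by (c) it satisfies all pieces in $t_y$. The nodes whose tuple contains a given unnamed element form a subtree. For a match of a rule body, the subtrees of the unnamed frontier values intersect pairwise, so they have a common node. Condition (b) at that node makes a disjunct true. Thus $M$ is a model of $\Pi$ that realises $t$.
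\end{proof}

\section{Section \ref{sec:answer}: Types decide query answering}
The next lemma glues models along a graph that need not be a tree.

\begin{lemma}\label{lem:glue}
Let $\mathcal G$ be the set of cliques of size at most $v$, including $\emptyset$, in a graph on a finite set $X$. For $G\in\mathcal G$, let $M_G$ be a model of $\Pi$ that contains $G$ as a set of unnamed elements. Suppose that every $Y\subseteq X$ with $|Y|\le v$ has a map $g_Y$ into a model $M^Y$ such that, for all $G\in\mathcal G$, $g_Y$ agrees on $G\cap Y$ with the inclusion into $M_G$. Then some model $M$ of $\Pi$ contains $X$ as a set of unnamed elements and agrees with each $M_G$ on $G$.
\end{lemma}
\begin{proof}
Taking $Y=G\cap G'$ shows that $M_G$ and $M_{G'}$ agree on $G\cap G'$. So we may assume that, for $G\ne G'$, they share exactly $G\cap G'$ and the named elements. Call the unnamed elements of $M_G\setminus G$ \emph{private} to $G$. Let $M$ be the union of all $M_G$. We show that a piece $\pi$ with parameters in $M_G$ that holds in $M$ also holds in $M_G$. Fix a match, and replace the variables with named values by constants.

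First let the parameters lie in $G$. Let $Y$ consist of the values in $X$ of all variables of $\pi$, so that $|Y|\le v$. Assign each atom of $\pi$ to some $G'$ such that it holds in $M_{G'}$. An atom with a value private to $G'$ must be assigned to $G'$. Conjoin the atoms assigned to $G'$ and quantify the variables with private values. The result is a piece with parameters in $G'\cap Y$. It holds in $M_{G'}$, and hence in $M^Y$ under $g_Y$. These pieces share no quantified variables, so $\pi$ holds in $M^Y$ under $g_Y$. Its parameters lie in $G\cap Y$, so it holds in $M_G$.

For arbitrary parameters in $M_G$, let $V$ be the set of variables sent outside $M_G$. The atoms that meet $V$, with $V$ quantified, form a piece with parameters in $G$. It holds in $M_G$ by the first case. The other atoms hold in $M_G$ as well.

Finally, take a match of a rule body in $M$. If a frontier value is private to $G$, then all frontier values lie in $M_G$. Otherwise the unnamed frontier values form a clique $G\in\mathcal G$, and again all lie in $M_G$. The rule is then satisfied as in Lemma~\ref{lem:am}.
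\end{proof}

We also use the following observation.
\begin{quote}
$(*)$ If $1\le|B|\le w$ and $\kappa:B^w\to\T$ is equivariant, then there is a map $h$ from $B$ into an ordered model with $\tp(h(\bar b))=\kappa(\bar b)$ for all $\bar b\in B^w$.
\end{quote}
To see this, let $\bar b$ list all of $B$, and let $\sigma$ send each position to the first position with the same entry. If $\bar c$ realises $\kappa(\bar b)=\kappa(\bar b)\sigma$, then so does $\bar c\sigma$. Put $h(\bar b)=\bar c\sigma$. Every tuple over $B$ has the form $\bar b\sigma'$, so it receives the right type.

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Let $h$ be a homomorphism from $D$ to a model of $\Pi$. Order the model and extend $h$ to $X$, respecting any constants of $C$ in $X$. Then $\bar a\mapsto\tp(h(\bar a))$ is a labelling.

Conversely, let $\lambda$ be a labelling. The maps $\sigma$ preserve ground types. Comparing $\bar a$ and $\bar b$ with $(a_1,b_1,\dots,b_1)$ therefore shows that all values of $\lambda$ have the same ground type. By equivariance, $\lambda$ gives a truth value to every piece with parameters in $X$. By $(*)$, on any $w$ points these values are realised in a model.

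Since $w\ge3$, the pairs that $\lambda$ declares equal form an equivalence relation. Choose a representative of each class that is not declared equal to a constant. Apply Lemma~\ref{lem:glue} to the complete graph on the representatives, with all models supplied by $(*)$. For the empty set, use any model of the common ground type. Let $M$ be the result, and send each point of $X$ to its representative or to the value of its constant. An atom involves at most $v=w-1$ points. So by $(*)$, replacing these points one at a time by their representatives or constants preserves its truth value under $\lambda$. Hence all facts of $D$ are true in $M$.

Finally, a Herbrand model of $\mathcal N\cup D$ gives a labelling on the Herbrand universe, and such a labelling gives a Herbrand model.
\end{proof}

\section{Section \ref{sec:tol}: Tolerant operations decide rewritability}
A class $\mathcal K$ of finite structures is \emph{Ramsey} if, for all $A,B\in\mathcal K$ and $r\ge1$, there is $B'\in\mathcal K$ such that every $r$-colouring of the copies of $A$ in $B'$ is constant on those within some copy of $B$. A relational structure is \emph{irreducible} if any two distinct elements occur together in a tuple of a relation. A \emph{completion} of $B$ is an irreducible structure that receives a homomorphism from $B$ which is an embedding on each irreducible substructure. We use the theorem of Hubi\v cka and Ne\v set\v ril on locally finite subclasses, applied to the Ramsey class of all ordered structures.

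\begin{theorem}[{\cite[Section 2.1]{HN}}]\label{thm:HN}
Let $\mathcal K$ be a hereditary class of finite linearly ordered relational structures with strong amalgamation. Suppose there is $m$ such that a finite structure $B$ has a completion in $\mathcal K$ whenever
\begin{enumerate}
\item[(i)] $B$ has a finite linearly ordered completion,
\item[(ii)] all irreducible substructures of $B$ are in $\mathcal K$, and
\item[(iii)] all substructures of $B$ with at most $m$ elements have a completion in $\mathcal K$.
\end{enumerate}
Then $\mathcal K$ is Ramsey.
\end{theorem}

The next two lemmas hold for every rule set and every $w\ge1$, also when $w\le v$. Fix a ground type $\tau$. A finite set of unnamed elements in an ordered model of ground type $\tau$ carries the order, and one relation for each piece with free variables. Let $\mathcal K_\tau$ be the class of these structures, closed under isomorphism.

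\begin{lemma}\label{lem:ramsey}
$\mathcal K_\tau$ is Ramsey.
\end{lemma}
\begin{proof}
The class is hereditary, and has strong amalgamation by Lemma~\ref{lem:am}. Let $B$ satisfy (i)--(iii) with $m=v$. By (i), its relation $<$ is acyclic and is linear on each irreducible substructure. In particular it is linear on the entries of each tuple in a relation. So the irreducible substructures are exactly the cliques of the graph that joins $<$-comparable elements.

Apply Lemma~\ref{lem:glue} to this graph. The models $M_G$ come from (ii), and the maps $g_Y$ from (iii). Extend $<$ to a linear order on the unnamed elements of the resulting model. That model induces a member of $\mathcal K_\tau$ on the elements of $B$. All relations have arity at most $v$, so the identity is a homomorphism and an embedding on each clique.
\end{proof}

\begin{lemma}[Canonisation]\label{lem:can}
Let $\tau_1,\dots,\tau_k$ be ground types and $P$ a finite set. There are ordered models $M_i$ of ground type $\tau_i$ and finite nonempty sets $Y_i\subseteq M_i$ with the following property. For every $\chi:\prod_iY_i^w\to P$ there is $\chi^*:\prod_i\T_{\tau_i}\to P$ such that each $(t_1,\dots,t_k)$ is realised by tuples $\bar b_i\in Y_i^w$ with
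\[
\chi(\bar b_1\sigma,\dots,\bar b_k\sigma)=\chi^*(t_1\sigma,\dots,t_k\sigma)\qquad\text{for all }\sigma .
\]
In particular, if $\chi$ is equivariant, then so is $\chi^*$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:am}, some finite subset $X_i$ of an ordered model contains the named elements and realises all of $\T_{\tau_i}$. It suffices to find sets $Y_i$ such that every $\chi$ admits type-preserving maps $e_i:X_i\to Y_i$ for which $\chi(e_1(\bar a_1),\dots,e_k(\bar a_k))$ depends only on the types of the $\bar a_i$.

Let $k=1$, and let $B\in\mathcal K_{\tau_1}$ be the unnamed part of $X_1$. Apply Lemma~\ref{lem:ramsey} once for each substructure of $B$ with at most $w$ elements. For any given number of colours, this yields $B'$ such that every colouring of subsets of $B'$ has a copy of $B$ in which isomorphic subsets of size at most $w$ have equal colours. Let $Y_1$ be $B'$ together with the named elements. Given $\chi$, colour a subset $b_1<\dots<b_j$ by the function that sends each word in $(\{1,\dots,j\}\cup C)^w$ to the $\chi$-value of the tuple it describes. Two tuples of the same type have isomorphic sets of unnamed entries and are described by a common word. So they have the same $\chi$-value in the copy.

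For $k>1$, choose $Y_1,\dots,Y_{k-1}$ by induction, with the maps $\T_{\tau_k}\to P$ as colours. Then choose $Y_k$, with the maps $\prod_{i<k}Y_i^w\to P$ as colours. Given $\chi$, first find $e_k$. On its image, $\chi$ depends on the last argument only through its type, and we can find $e_1,\dots,e_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tol}]
If $Q$ is bounded, it has finitely many critical databases up to renaming of individuals. Read as BCQs, their disjunction is a rewriting.

For the converse we use Rossman's theorem \cite{Ros}: a relational first-order sentence preserved by homomorphisms between finite structures is equivalent, on finite structures, to a union of BCQs. Fix one of the finitely many sets $G$ of facts without individuals. Introduce a relation symbol for each way of filling some, but not all, positions of a predicate of $S$ with constants of $C$; filling no position is allowed. A finite structure over these symbols encodes a database whose facts without individuals are $G$, and every such database is encoded in this way.

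A rewriting of $Q$ translates into a sentence about the encoding. Each quantifier is split into cases for the constants and a quantifier over the non-isolated elements, and the database $G$ itself is treated separately. This sentence is preserved by homomorphisms, so it is equivalent to a union of BCQs, each with at most $m$ atoms, say. A critical database whose facts without individuals are $G$ then has at most $m+|G|$ facts. So $Q$ is bounded.

Now let $C$ be arbitrary. Suppose $f$ is tolerant of arity $k$, and a critical $D$ contains distinct facts $e_1,\dots,e_k$. Take labellings $\lambda_i$ of $D\setminus\{e_i\}$ on a common set. Then $\bar a\mapsto f(\lambda_1(\bar a),\dots,\lambda_k(\bar a))$ is a labelling of $D$, which is impossible. So $Q$ is bounded.

Finally, suppose all critical databases have fewer than $k$ facts, where $k\ge2$. Fix ground types $\tau_1,\dots,\tau_k$, and apply Lemma~\ref{lem:can} with $P=\T$. Regard $Y=\prod_iY_i$ as a set of individuals. Let $D$ consist of the facts over $Y\cup C$ that are true under at least $k-1$ of the projections $Y\to M_i$. Any $k-1$ facts of $D$ are true under a common projection. So $D$ has no critical subset, and it has a labelling $\chi$ on $Y$. Identify $Y^w$ with $\prod_iY_i^w$. The map $\chi^*$ is equivariant. If a data atom $\alpha$ belongs to at least $k-1$ of the $t_i$, then $\alpha(\bar b)\in D$ for the tuple $\bar b$ given by the lemma. Hence $\alpha\in\chi(\bar b)=\chi^*(t_1,\dots,t_k)$. The union of the maps $\chi^*$ over all choices of ground types is tolerant.
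\end{proof}

A \emph{frame} is a finite set with maps $s\mapsto s\sigma$, whose elements are marked with data atoms. The set $\T$ is a frame, in which a type is marked with the data atoms it contains. A pair in a product is marked with the atoms common to its components. A \emph{homomorphism} of frames is an equivariant map that preserves marks. A \emph{retract} is the image of an endomorphism $e$ with $ee=e$. A frame is a \emph{core} if all its endomorphisms are automorphisms.

\begin{lemma}\label{lem:core}
If $\T$ has a tolerant operation, then it has a retract $\Co$ that is a core, and a tolerant operation $f$ with values in $\Co$ such that $f(t,\dots,t)=t$ for all $t\in\Co$.
\end{lemma}
\begin{proof}
Let $\Co$ be a smallest retract. Every endomorphism of $\Co$ has an idempotent power, which must be the identity. So $\Co$ is a core. Compose a tolerant operation with the retraction. The diagonal of the result is an automorphism of $\Co$. Compose with its inverse.
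\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decide}]
A nonempty unary relation $B$ of a finite relational structure is \emph{absorbing} if some polymorphism $g$ satisfies $g(a,\dots,a)=a$ and takes a value in $B$ whenever all but at most one of its arguments are in $B$. By Barto and Bul\'\i n \cite{BB}, this property is in NP, with the structure and $B$ as input.

Compute $\T$, and accept if it is empty. Otherwise guess a retraction with image $\Co$. View $\Co$ as a relational structure with the graphs of the maps $\sigma$ and the sets $\Co_\alpha=\{t\in\Co:\alpha\in t\}$, for data atoms $\alpha$. Verify that each nonempty $\Co_\alpha$ is absorbing. This takes nondeterministic doubly exponential time. If $Q$ has a first-order rewriting, some guess succeeds by Theorem~\ref{thm:tol} and Lemma~\ref{lem:core}.

Conversely, suppose $g$ and $g'$ witness absorption of two relations of the structure. Then $g(g'(\bar z_1),\dots,g'(\bar z_m))$, with disjoint tuples of variables, witnesses both. So if the test succeeds, one polymorphism witnesses all the absorptions. Applying it after the retraction gives a tolerant operation on $\T$.

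For hardness we use that first-order rewritability of complements of MMSNP sentences is \textsc{2NExpTime}-hard \cite[Theorem 5]{BL}. Such a sentence has the form $\exists X_1\dots X_m\forall\bar x\,\varphi$, with monadic $X_i$. Here $\varphi$ is a conjunction of clauses in which predicates of $S$ occur only negatively. Let $\Sigma$ contain $\forall\bar x\,(R\bar x\to\bigwedge_lAx_l)$ for $R\in S$, and $\forall x\,(Ax\to(X'_ix\leftrightarrow\neg X_ix))$ for each $i$. From each clause form a BCQ: negate it, write $X_i'$ for $\neg X_i$, and restrict all variables to $A$. Let $q$ be the union of these BCQs.

Consider a database with at least one individual. If it satisfies the sentence, it expands to a model of $\Sigma\cup\{\neg q\}$. If it maps to such a model, the preimages of the $X_i$ witness the sentence. The finitely many other databases do not affect rewritability.
\end{proof}

\section{Section \ref{sec:critical}: Handling critical databases}
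\begin{proof}[Proof of Theorem~\ref{thm:width}]
Let $\Pi'$ consist of the rules $F\to\bot$ for the critical databases $F$, with individuals read as variables. Up to renaming this is a finite rule set, although its width may exceed $w$. Put $\T'=\T(\Pi',C,w)$.

There is a frame homomorphism $\T'\to\T$. To construct it, apply Lemma~\ref{lem:can} to $\Pi'$ and one of its ground types $\tau$, with $k=1$ and $P=\T$. Regard $Y_1$ as a set of individuals, and take the database of all facts over $Y_1\cup C$ that are true in $M_1$. It has no critical subset, since $M_1\models\Pi'$. So it has a labelling $\chi:Y_1^w\to\T$. The map $\chi^*:\T'_\tau\to\T$ is equivariant and preserves data atoms. Take the union over all $\tau$.

Now suppose that no critical database with a $w$-decomposition maps to $D$. We show that $D$ is consistent. Let $X\supseteq\ind(D)$ be finite, nonempty and disjoint from $C$, and order it linearly. Take a tree whose nodes carry subsets of $X$ of size at most $w$, such that every node has countably infinitely many neighbours carrying each such subset. At each node put a copy of its subset and of the facts of $D$ over that subset and $C$. Identify the copies of the same point at adjacent nodes. Together with $C$, this forms a structure $U$. Order its unnamed elements according to the points they copy, breaking ties arbitrarily.

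Every finite set of facts of $U$ has a $w$-decomposition and maps to $D$. By assumption none of these sets is critical, so all are consistent. Hence no critical database maps to $U$, that is, $U\models\Pi'$.

For $\bar a\in X^w$, let $\lambda'(\bar a)\in\T'$ be the type in $U$ of the copy of $\bar a$ at a node containing its entries. This does not depend on the node. Indeed, the same copy occurs at a neighbour that carries exactly the entries of $\bar a$. Any two nodes carrying the same subset are related by an automorphism of the labelled tree, and this induces an automorphism of the unordered structure $U$. The order among the entries is the order of $X$.

It follows that $\lambda'$ is equivariant, and that $\alpha(\bar a)\in D$ implies $\alpha\in\lambda'(\bar a)$. Composing $\lambda'$ with the homomorphism $\T'\to\T$ gives a labelling of $D$.
\end{proof}

For the height bound we need a notion of a small change to a homomorphism. Frame homomorphisms $g,g':\X\to\mathcal Y$ are \emph{adjacent}, written $g\sim g'$, if there is an equivariant map $H:\X\times\{0,1\}^w\to\mathcal Y$ such that
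\[
H(s,\bar0)=g(s),\qquad H(s,\bar1)=g'(s),
\]
and $H(s,\varepsilon)$ carries all marks of $s$, for every $\varepsilon$. Adjacency is reflexive and symmetric, and is preserved by composing with homomorphisms on either side. A \emph{path} is a sequence of successively adjacent homomorphisms. We write $\pr_1,\pr_2$ for the two projections of a square.

\begin{lemma}\label{lem:link}
Let $\Co$ and $f$ be as in Lemma~\ref{lem:core}, and let $\A=\Co\cap\T_\tau$ be nonempty. Then $\A$ is a core, and there is a path from $\pr_1$ to $\pr_2$ among the homomorphisms $\A^2\to\A$.
\end{lemma}
\begin{proof}
An endomorphism of $\A$ extends by the identity to an endomorphism of $\Co$. So $\A$ is a core.

Apply Lemma~\ref{lem:can} to $\tau,\tau$, with the maps $\{0,1\}^w\to\T_\tau$ as the set $P$. Amalgamate $M_1$ and $M_2$ over their named elements. Let $\chi(\bar a,\bar b)$ send $\varepsilon$ to the type of the tuple whose $l$-th entry is $a_l$ if $\varepsilon_l=0$ and $b_l$ otherwise. Then $\mu(s,t,\varepsilon)=\chi^*(s,t)(\varepsilon)$ is equivariant, and
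\[
\mu(s,t,\bar0)=s,\qquad\mu(s,t,\bar1)=t .
\]
It need not preserve data atoms.

Let $k$ be the arity of $f$. We check that $f$ maps $\T_\tau^k$ into $\A$. Fix $t\in\A$, and let $\sigma_l$ be the constant map with value $l$. Given $s_1,\dots,s_k\in\T_\tau$, put $u_i=\mu(s_i,t,(0,1,\dots,1))$. Then $u_i\sigma_1=s_i\sigma_1$ and $u_i\sigma_2=t\sigma_2$. By equivariance, $f(s_1,\dots,s_k)$, $f(u_1,\dots,u_k)$ and $f(t,\dots,t)=t$ have the same ground type.

For $s,t\in\A$, let $f_i(s,t)=f(t,\dots,t,s,\dots,s)$, with $i$ copies of $t$. Then $f_0=\pr_1$ and $f_k=\pr_2$. Put
\[
H_i((s,t),\varepsilon)=f(\underbrace{t,\dots,t}_{i-1},\mu(s,t,\varepsilon),s,\dots,s).
\]
Since $f$ is tolerant, this type contains every data atom common to $s$ and $t$. So $H_i$ witnesses $f_{i-1}\sim f_i$.
\end{proof}

\begin{lemma}\label{lem:short}
Let $\A$ be a core with a path from $\pr_1$ to $\pr_2$. Then for some automorphism $\theta$ of $\A$ there is a path of length at most $2|\A|^2$ from $\pr_1$ to $\theta\pr_2$.
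\end{lemma}
\begin{proof}
Let $\X=\A^2$, and let $E$ be the set of endomorphisms of $\X$ that are joined to the identity by a path. It is closed under composition. Pairing the reversed given path with $\pr_1$ yields a path $\mathrm{id}=g_0\sim\dots\sim g_m=(\pr_1,\pr_1)$. The image of $g_m$ has $|\A|$ elements.

We maintain a set $Y\subseteq\X$, an idempotent $e\in E$ with image $Y$, and an endomorphism $r$ with image $Y$ that is joined to the identity by a path of length at most $|\X|-|Y|$. Initially $Y=\X$ and $e=r=\mathrm{id}$.

Suppose $|Y|>|\A|$. Let $i$ be least such that the image of $eg_ie$ is a proper subset of $Y$. It exists, and $i\ge1$. The map $u=eg_{i-1}e$ permutes $Y$, so $u^p=e$ for some $p\ge1$. Put $z=u^{p-1}eg_ie$. Then
\[
e\sim z,\qquad z=ze,\qquad z(Y)\subsetneq Y .
\]
Let $j$ be least with $z^{j+1}(Y)=z^j(Y)$, and put $Y'=z^j(Y)$. Then $j\ge1$ and $|Y'|\le|Y|-j$. Since $er=r$, we have $z^ar=z^aer\sim z^{a+1}r$ for all $a\ge0$. So $j$ further steps lead from $r$ to $z^jr$, whose image is $Y'$. The idempotent power of $z$ lies in $E$ and also has image $Y'$. This restores the invariant with a smaller set.

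We end with $|Y|\le|\A|$. Let $\Delta:\A\to\X$ be the diagonal map. The maps $\theta_l=\pr_lr\Delta$ for $l=1,2$ are automorphisms, since $\A$ is a core. Hence $r\Delta$ is injective, and its image is all of $Y$. For $\theta=\theta_1\theta_2^{-1}$ it follows that $\pr_1r=\theta\pr_2r$. Composing the path from $\mathrm{id}$ to $r$ with $\pr_1$ and with $\theta\pr_2$ gives two paths of length at most $|\X|$ with a common end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Let $F$ be critical, with a normal $w$-decomposition in which some branch has more than $d$ inner nodes. We show that $F$ is consistent, which is a contradiction. Put $r=4N^3$ and $m=2N^2$.

\emph{Step 1: persistent individuals.} The sunflower lemma \cite{ER} states that among more than $s!\,(r-1)^s$ sets of size $s$ there are $r$ whose pairwise intersections coincide. Either one bag occurs at $r$ inner nodes of the branch, or these nodes carry more than $(w+1)!\,r^w$ distinct bags. In the second case, more than $w!\,r^w$ of them have the same size. In both cases there are inner nodes $u_1,\dots,u_r$, listed from the top, and a set $Z$ with $B_{u_a}\cap B_{u_b}=Z$ for all $a\ne b$.

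Since $|Z|\le w$, we may take $C^+$ to consist of $C$, $Z$ and constants not occurring in $F$. From now on we work over $C^+$, and remove $Z$ from all bags. Every remaining individual lies in at most one $B_{u_a}$. By Theorem~\ref{thm:tol} and Lemma~\ref{lem:core}, we have $\Co$ and $f$ for $\T(\Pi,C^+,w)$.

\emph{Step 2: two labellings.} Let $e_a$ be the fact of a leaf in the subtree that leaves the branch at $u_a$. Each $F\setminus\{e_a\}$ has a labelling, on a common set. After applying the retraction, its values lie in $\Co$, and they have a single ground type. There are at most $N$ ground types. The $N+1$ indices $1+a(m+1)$, for $0\le a\le N$, are all at most $r$. So two of them, $i<j$, have the same ground type $\tau$, and $j-i\ge m+1$. Let $\lambda$ be the labelling of $F\setminus\{e_j\}$, and $\lambda'$ that of $F\setminus\{e_i\}$. Both take values in $\A=\Co\cap\T_\tau$.

By Lemmas~\ref{lem:link} and~\ref{lem:short}, there are homomorphisms $g_a:\A^2\to\A$, for $a\in\mathbb Z$, with
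\[
g_{a-1}\sim g_a,\qquad g_a=\pr_1\ \ (a\le i),\qquad g_a=\theta\pr_2\ \ (a\ge j-1).
\]
Let $H_a$ witness $g_{a-1}\sim g_a$. For $a\le i$ and for $a\ge j$, choose $H_a$ independent of $\varepsilon$.

\emph{Step 3: interpolation.} For a node $y$, let $p(y)$ be the largest $a$ such that $u_a$ is $y$ or an ancestor of $y$, and let $p(y)=0$ if there is none. For an individual $b$, let $\lev(b)$ be the value of $p$ at the topmost node containing $b$. If $b\in B_y$, then $b\in B_{u_a}$ whenever $\lev(b)<a\le p(y)$. Hence $\lev(b)\in\{p(y)-1,p(y)\}$. For $\bar b\in B_y^w$ define
\[
\kappa_y(\bar b)=H_{p(y)}\bigl((\lambda(\bar b),\lambda'(\bar b)),\varepsilon\bigr),\qquad\varepsilon_l=\lev(b_l)-p(y)+1 .
\]
This map is equivariant and has values in $\A$. By $(*)$ it is realised by a map $h_y$ into a model of ground type $\tau$. For an empty bag take any such model.

Let $y'$ be a child of $y$. If $p(y')=p(y)$, then $\kappa_y$ and $\kappa_{y'}$ coincide on common tuples. Otherwise $p(y')=p(y)+1$, and all common individuals have level $p(y)$. Then both maps take the value $g_{p(y)}(\lambda(\bar b),\lambda'(\bar b))$ on a common tuple $\bar b$. So $h_y$ and $h_{y'}$ agree on $B_y\cap B_{y'}$.

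It remains to check the facts. Each fact is respected by at least one of $\lambda,\lambda'$. So a fact without individuals belongs to $\tau$. Any other fact has the form $\alpha(\bar b)$ with $\bar b\in B_y^w$, where $y$ is its leaf. There are three cases.
\begin{itemize}
\item The fact is $e_i$. Then $p(y)=i$, so $\kappa_y(\bar b)=\lambda(\bar b)$, which contains $\alpha$.
\item The fact is $e_j$. Then $p(y)=j$, so $\kappa_y(\bar b)=\theta(\lambda'(\bar b))$, which contains $\alpha$.
\item Otherwise $\alpha$ lies in both $\lambda(\bar b)$ and $\lambda'(\bar b)$, and $H_{p(y)}$ preserves it.
\end{itemize}
By Lemma~\ref{lem:tree}, $F$ is consistent.
\end{proof}

\section{Section \ref{sec:main}: Querying GF, LGF and CGNF}
\begin{lemma}\label{lem:horn}
Every database accepted by $\mathcal H$ is inconsistent. If $Q$ is bounded, the converse holds too.
\end{lemma}
\begin{proof}
Let $h$ map $D$ to an ordered model, and extend $h$ to the whole domain of $D$, respecting constants. We claim that $E^j_t(\bar a)$ is never derived for $t=\tp(h(\bar a))$. This is clear for $j=0$. For the induction step, if $\bar a$ and $\bar b$ coincide on $J$, then $\tp(h(\bar b))\equiv_J\tp(h(\bar a))$, so one body atom is missing. Hence $\mathit{goal}$ is not derived.

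Let $Q$ be bounded and $D$ inconsistent. If $\T=\emptyset$, the last rule has an empty body and $D$ is accepted. Otherwise critical databases are nonempty. By Theorems~\ref{thm:width} and~\ref{thm:depth}, some critical $F$ has a homomorphism $g$ to $D$ and a normal $w$-decomposition of height at most $d$. Working down from the root, choose $\pos:\ind(F)\to[w]$ injective on every bag. Let $\bar a_y$ have the entry $g(b)$ at position $\pos(b)$ for $b\in B_y$, and arbitrary entries elsewhere.

Suppose $\mathit{goal}$ is not derived. For each node $y$, at depth $j$, we choose $t_y$ such that $E^{d-j}_{t_y}(\bar a_y)$ is not derived. At the root this is possible by the last rule. For a child $y'$ of $y$, the second rule with $J=\pos(B_y\cap B_{y'})$ provides such a type $t_{y'}\equiv_J t_y$.

The rules with $J=[w]$ show that $E^0_{t_y}(\bar a_y)$ is not derived either. So $t_y$ contains every data atom that is true of $\bar a_y$ in $D$. Realise $t_y$ by a tuple $\bar c$, and put $h_y(b)=c_{\pos(b)}$. These maps satisfy the hypotheses of Lemma~\ref{lem:tree}. Hence $F$ is consistent, a contradiction.
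\end{proof}

The last lemma uses a standard device for eliminating definitions without duplicating subformulas; see \cite{Av}.

\begin{lemma}\label{lem:fo}
A first-order sentence $\Phi$ that accepts the same databases as $\mathcal H$ can be computed in time polynomial in $d$, $|\T|$ and $2^{\mathrm{poly}(n)}$.
\end{lemma}
\begin{proof}
There are at most $2^{|S|}$ structures with a one-element domain, and $\Phi$ lists the accepted ones. In larger domains, a tuple $\bar u$ of pairs of variables encodes a bit string, according to which pairs are equal. Give the types distinct codes, and write $\langle\bar u\rangle=t$ for the formula saying that $\bar u$ encodes $t$.

Let $K(\bar u,\bar x,\bar u',\bar y)$ say that $\bar u$ and $\bar u'$ encode types $t$ and $t'$ with $t\equiv_Jt'$, where $J=\{l:x_l=y_l\}$. This is a disjunction over the possible $t$, $t'$ and $J$. With $\alpha$ ranging over data atoms, define
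\begin{align*}
\Phi_0(\bar u,\bar x)&=\bigvee_{t\in\T}\ \bigvee_{\alpha\notin t}\bigl(\langle\bar u\rangle=t\land\alpha\bigr),\\
\Phi_{j+1}(\bar u,\bar x)&=\exists\bar y\,\forall\bar u'\,\bigl(K(\bar u,\bar x,\bar u',\bar y)\to\Phi_j(\bar u',\bar y)\bigr).
\end{align*}
If the second rule of $\mathcal H$ fires for two tuples, it also fires when $J$ is the set of all positions where they coincide. So, by induction, $\Phi_j$ defines $E^j_t$ when $\bar u$ encodes $t$. Acceptance is expressed by $\exists\bar x\,\forall\bar u\,\bigl((\bigvee_t\langle\bar u\rangle=t)\to\Phi_d(\bar u,\bar x)\bigr)$. Each $\Phi_{j+1}$ contains $\Phi_j$ only once, which gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Lemma~\ref{lem:nf}, Theorem~\ref{thm:types}, equation \eqref{eq:d} and Lemma~\ref{lem:fo}. Item 1 is Theorem~\ref{thm:label}. Items 2 and 3 follow from Theorem~\ref{thm:tol} and Lemmas~\ref{lem:horn} and~\ref{lem:fo}.

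For the last claim, let $\varphi$ be a GF sentence without constants, and let $Q=(\emptyset,\{\varphi\},\neg\top)$. The only database is empty, so $Q$ has a first-order rewriting. Evaluating a rewriting on the one-element domain takes time polynomial in its length, and decides whether $\varphi$ is satisfiable. That problem is \textsc{2ExpTime}-hard \cite{Gr}, so the claim follows from the time hierarchy theorem.
\end{proof}

\end{document}
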